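# Transportation Inequalities for Prediction Filters That Need Not Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the observations and the prediction filter of a stationary, mixing hidden Markov model with $S$ states jointly satisfy a transportation inequality with a constant linear in the sample size $n$, without any assumption of filter stability. For the predictive distributions of the observations, the constant is at most of order $n(\tau+\log^2S)$, where $\tau$ is the mixing time of the hidden chain, uniformly over all emission and initial distributions. A constant of order $n(\tau+\log S)$ is necessary.

## 1 Introduction

Likelihoods, forecasts and sequential decisions in a hidden Markov model (HMM) are computed from the prediction filter. Finite-sample guarantees for them call for concentration inequalities for the *extended HMM*, the sequence of pairs formed by the observation and the filter. We ask whether this sequence concentrates whenever the hidden chain mixes, and whether the constant can be chosen independently of the emission distributions.

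For the observations alone, mixing suffices [5, 10, 12, 14]. The filter is a different matter. It forgets its initial condition exponentially fast under positivity or observability assumptions [6, 11], but Kaijser [9] found a mixing chain whose filter never forgets. Chigansky and van Handel [4] characterized the finite models in which it does; see [13] for recent work on stability. Near an unstable model, forgetting can be arbitrarily slow while the number of states and the mixing time stay fixed.

The closest results are those of Hu [7] and of Wang and Srivastava [17, Lemma 4.1]. They obtain a transportation inequality for the extended HMM and use it to construct tests. Their proofs assume that the filter contracts along every observation sequence, which makes it a Lipschitz function of the data. We know of no such inequality without a forgetting assumption.

We show that, for the correctly specified filter, forgetting is unnecessary. The stationary extended HMM always satisfies the inequality. Its constant cannot be uniform over emission distributions, but this is due entirely to the part of the filter that does not affect the next observation. The predictive distributions satisfy the inequality with a constant that is linear in the mixing time and polylogarithmic in the number of states. The main new estimate, Lemma 4.3, rests on a second-order effect. Remote data can change a forecast only if they are informative about the hidden chain and the hidden chain is in turn informative about the remote future.

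Section 2 fixes the notation and recalls the earlier inequality. Section 3 states the assumptions, the upper bounds and the examples that limit them. Section 4 gives the proofs.

## 2 Setup and Background

Let $(X_t)$ be a Markov chain on $\mathcal X=\{1,\dots,S\}$, $S\ge2$, with transition matrix $Q$ and initial distribution $\nu$. Given the chain, the observations $Y_t$ are independent with laws $G_{X_t}$ on a standard Borel space $\mathcal Y$. Write $g(\cdot\mid a)$ for the density of $G_a$ with respect to a $\sigma$-finite measure $\mu$. The prediction filter and the predictive distribution are
$$
p_t=\mathbb P^\nu(X_t\in\cdot\mid Y_1^{t-1}),\qquad q_t=\mathbb P^\nu(Y_t\in\cdot\mid Y_1^{t-1})=\sum_ap_t(a)G_a .
$$
With $M(y)=\operatorname{diag}\{g(y\mid\cdot)\}Q$, the row vector $p_{t+1}$ is the normalization of $p_tM(Y_t)$. The log likelihood is $\sum_t\log(dq_t/d\mu)(Y_t)$, so it involves the filter only through $q_t$. We call $(Y_t,p_t)_{t\le n}$ the extended HMM and $(Y_t,q_t)_{t\le n}$ the *forecast sequence*.

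Let $d$ be a measurable metric on $\mathcal Y$. Let $\|\cdot\|$ be the total variation norm, normalized so that two probability measures are at distance at most one. Forecast sequences are compared in the metric
$$
\sum_{t=1}^n\{d(y_t,y_t')+\|q_t-q_t'\|\},
$$
where $q_t,q_t'$ range over the convex hull of the $G_a$. Extended HMM sequences are compared in the same way, with $p$ in place of $q$.

**Definition 2.1.** A law belongs to $T_1(C)$ if every measurable 1-Lipschitz function $F$ satisfies
$$
\log\mathbb E e^{\lambda(F-\mathbb EF)}\le C\lambda^2/2,\qquad\lambda\in\mathbb R .
$$

On a Polish metric space this is equivalent to the inequality $W_1(P',P)^2\le2C\,\mathrm{KL}(P'\,\|\,P)$ for all $P'$, where $P$ is the given law [3, Theorem 3.1]. We use the dual form so that the discrete metric is allowed on any $\mathcal Y$. It implies
$$
\operatorname{Var}F\le C,\qquad\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(2C)} . \tag{2.1}
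$$

Assumption $(A_2)$ of [17] requires that the filter update be $c$-Lipschitz in the observation. It also requires that the Lipschitz constants of the iterated updates in the initial filter, maximized over observation sequences, have sum at most $c$. If the observations are in $T_1(nC_H)$, the extended HMM is then in $T_1(nC_H(1+c)^4)$.

## 3 Main results

Let $\delta(t)=\max_{a,b}\|Q^t(a,\cdot)-Q^t(b,\cdot)\|$, and write $\|V\|_\psi=\inf\{c>0:\mathbb Ee^{V^2/c^2}\le2\}$. We make two assumptions.

**(H1)** Some power of $Q$ has positive entries. We write $r$ for its stationary distribution and $\tau=\min\{t\ge1:\delta(t)\le1/2\}$.

**(H2)** There are $y_*\in\mathcal Y$ and $\sigma\ge1$ such that $\|d(Y,y_*)\|_\psi\le\sigma$ when $Y\sim G_a$, for every $a$.

Both follow from the hypotheses that [17, Theorem 2.3] uses for the observations alone. Assumption (H1) gives $\delta(t)\le2^{-\lfloor t/\tau\rfloor}$. For the discrete metric, (H2) holds with $\sigma=2$ for all emission distributions.

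**Theorem 3.1 (Forecast sequence).** There is an absolute constant $C$ such that, under (H1)–(H2), for every $\nu$ and $n$, the law of $(Y_t,q_t)_{t\le n}$ belongs to
$$
T_1\big(Cn(\sigma^2\tau+\log^2S)\big).
$$

**Theorem 3.2 (Extended HMM).** Assume (H1)–(H2) and $\nu=r$. There is a finite constant $C_E$, depending on the model, such that the law of $(Y_t,p_t)_{t\le n}$ belongs to $T_1(nC_E)$ for every $n$.

Both theorems cover Kaijser's example. The next result shows that the logarithm in the first cannot be dropped and that the restrictions in the second are needed.

**Theorem 3.3 (Lower bounds).** There is an absolute constant $c>0$ for which the following hold, with finite observation spaces and $\tau=2$.

1. For $k\ge1$ and $n\ge\max(k,2)$, some stationary HMM with $S=4^k$ has a 1-Lipschitz function of $(q_t)_{t\le n}$ with variance at least $cn\log S$.
2. For one fixed $Q$ with $S=4$ and every $n\ge2$, there are emission distributions for which, with $\nu=r$, a 1-Lipschitz function of $(p_t)_{t\le n}$ has variance at least $cn^2$.
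3. The bound $cn^2$ is also attained, for all $n\ge2$, by one fixed model with $S=4$ and $\nu\ne r$.
4. If the forecasts of one fixed model with $S=4$ are computed from suitable i.i.d. data, a 1-Lipschitz function of them has variance of order $n^2$.

The order $n\tau$ is attained, for large $n$, by the occupation time of a directly observed symmetric two-state chain. For the discrete metric, the optimal uniform constant in Theorem 3.1 therefore lies between the orders $n(\tau+\log S)$ and $n(\tau+\log^2S)$. We do not determine the power of the logarithm. Part 4 shows that our results do not extend to filters run at a wrong parameter, which are also considered in [17].

**Corollary 3.4 (Linearly independent emissions).** Assume (H1)–(H2) and $\|\sum_a(p(a)-p'(a))G_a\|\ge\gamma\|p-p'\|$ for all distributions $p,p'$, where $\gamma>0$. For every $\nu$, the extended HMM belongs to $T_1(Cn\gamma^{-2}(\sigma^2\tau+\log^2S))$.

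**Corollary 3.5 (Forecast scores).** Assume (H1). Let $s_t(y,q)\in[0,1]$ be measurable and 1-Lipschitz in $q$, and put $\bar s=n^{-1}\sum_{t\le n}s_t(Y_t,q_t)$. For an absolute $c>0$ and all emission and initial distributions,
$$
\mathbb P(|\bar s-\mathbb E\bar s|>x)\le2\exp\Big(-\frac{cnx^2}{\tau+\log^2S}\Big),\qquad x>0.
$$

Thus a goodness-of-fit test based on such a score has a nonasymptotic critical value that is valid over any parametric family with bounded mixing time. This includes families with zero transition probabilities, noiseless observations or redundant states.

## 4 Proofs

Put $K=\sigma^2\tau+\log^2S$. The symbols $\lesssim$ and $C$ involve only absolute constants, except in the proof of Theorem 3.2. For a random signed measure $\xi$, let $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. We use the standard bounds $\|V\|_p\lesssim\sqrt p\,\|V\|_\psi$ and $\log\mathbb Ee^{\lambda(V-\mathbb EV)}\lesssim\lambda^2\|V\|_\psi^2$.

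### Proof of Theorem 3.1

We begin with three lemmas. The first adapts an inequality for Bayesian mixtures due to Hutter and Muchnik [8].

**Lemma 4.1.** Fix times $1\le t_1<\dots<t_J\le n$. Let $\hat q_t$ be the conditional law of $Y_t$ given $Y_1^{t-1}$ and all $X_{t_i}$ with $t_i\le t$. For every $\nu$, the sum $H=\sum_{t\le n}\|q_t-\hat q_t\|^2$ satisfies $\mathbb Ee^{H/2}\le S^{J/2}$.

#### Proof of Lemma 4.1

List the observations and the $J$ revealed states in time order, with $X_{t_i}$ just before $Y_{t_i}$. Let $P$ be their joint law. Under $P'$, let the observations have the same law and the revealed states be independent and uniform. Then $dP'/dP\ge S^{-J}$, $P$-almost surely.

The Hellinger affinity between the two conditional laws of $Y_t$, given the preceding entries, is at most
$$
(1-\|q_t-\hat q_t\|^2)^{1/2}\le e^{-\|q_t-\hat q_t\|^2/2}.
$$
For the other entries it is at most one. Successive conditioning gives $\mathbb E[(dP'/dP)^{1/2}e^{H/2}]\le1$. ∎

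**Lemma 4.2.** The models started from any $\nu$ and $\nu'$ can be coupled so that $(X_t,Y_t)=(X_t',Y_t')$ for $t>T$, where $T\in\{0,\tau,2\tau,\dots\}$ and $\mathbb P(T>i\tau)\le2^{-i}$. Let $V^Y=\sum_{t\ge1}d(Y_t,Y_t')$, and let $V$ be the distance between the two forecast sequences of length $n$. Then
$$
\|V^Y\|_2\lesssim\sigma\tau,\qquad\|V\|_\psi\lesssim\sqrt{nK}.
$$

#### Proof of Lemma 4.2

Draw the initial states independently. Couple successive $\tau$-step transitions maximally, and fill in the intermediate states by Markov bridges. Let $1+T$ be the first time of the form $1+i\tau$ at which the states agree. From then on, use the same states and observations in both copies. This gives the tail bound, and $\|\sqrt T\|_\psi\lesssim\sqrt\tau$.

Let $N_i=\sum_{t\le i\tau}d(Y_t,y_*)^2$. Conditioning on the hidden chain gives $\mathbb Ee^{N_i/\sigma^2}\le2^{i\tau}$. Let $H_i$ be the sum in Lemma 4.1 when only $X_{1+i\tau}$ is revealed, with $H_i=0$ if $i\tau\ge n$. Put $N=N_{T/\tau}$ and $H=H_{T/\tau}$. The Cauchy–Schwarz and Jensen inequalities give
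$$
\mathbb Ee^{N/(4\sigma^2\tau)}\le\sum_{i\ge0}2^{(1-i)/2}2^{i/4},\qquad\mathbb Ee^{H/4}\le\sum_{i\ge0}2^{(1-i)/2}S^{1/4}.
$$
Hence $\|\sqrt N\|_\psi\lesssim\sigma\sqrt\tau$ and $\|\sqrt H\|_\psi\lesssim\sqrt{\log S}$. The same bounds hold for the primed copy.

After time $T$, the two predictors that are told $X_{1+T}$ coincide. Therefore
$$
V^Y\le\sqrt T\big(\sqrt N+\sqrt{N'}\big),\qquad V\le\sqrt n\,\big(\sqrt N+\sqrt{N'}+\sqrt T+\sqrt H+\sqrt{H'}\big),
$$
and both claims follow. ∎

For the third lemma, extend the stationary model to all integer times. Put
$$
q^{[s]}=\mathbb P(Y_0\in\cdot\mid Y_{-s}^{-1}),\qquad a_{k,p}=2^{k/2}\big\|q^{[2^{k+1}]}-q^{[2^k]}\big\|_p .
$$

**Lemma 4.3.** We have
$$
\sum_{k\ge0}a_{k,2}^2\lesssim\log S,\qquad\sum_{k\ge0}a_{k,4/3}\lesssim\sqrt\tau+\log S .
$$

The first bound is a familiar entropy estimate; see Birch [2] and Sharan, Kakade, Liang and Valiant [16]. Used alone, it would leave a factor $\log n$ in our proof of Theorem 3.1. The second bound removes that factor.

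#### Proof of Lemma 4.3

*Step 1: Information bounds.*

Let $\hat q^{[s]}=\mathbb P(Y_0\in\cdot\mid X_{-s},Y_{-s}^{-1})$ and
$$
i_+(s)=I(X_{-s};Y_0\mid Y_{-s}^{-1})=\mathbb E\,\mathrm{KL}(\hat q^{[s]}\,\|\,q^{[s]}).
$$
By the Markov property, $\hat q^{[s]}$ is also the conditional law of $Y_0$ given $(X_t)_{t\le-s}$ and $(Y_t)_{t\le-1}$. These $\sigma$-fields decrease in $s$ and contain the increasing $\sigma$-fields $\sigma(Y_{-s}^{-1})$. Hence $i_+$ is nonincreasing.

Stationarity and the chain rule give $\sum_si_+(s)\le\log S$. By the Jensen and Pinsker inequalities,
$$
\|q^{[2s]}-q^{[s]}\|_2^2\le\|\hat q^{[s]}-q^{[s]}\|_2^2\le i_+(s)/2 . \tag{4.1}
$$
This proves the first bound.

Let $i_-$ be the corresponding sequence for the time-reversed HMM. For $m\ge1$ put
$$
\alpha=\alpha(m)=\sum_{m\le s<2m}\{i_+(s)+i_-(s)\},\qquad\eta=\alpha^2+\delta(m).
$$
We will show that
$$
\|q^{[32m]}-q^{[16m]}\|_{4/3}\lesssim\alpha(m)/\sqrt m+\delta(m)^{1/4}. \tag{4.2}
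$$
This implies the second bound, because $\sum_k\alpha(2^k)\le2\log S$ and $\sum_k2^{k/2}\delta(2^k)^{1/4}\lesssim\sqrt\tau$.

Divide time into blocks of length $m$, and let $W_i$ denote the observations in block $i$. Suppose that $f,h\in[0,1]$ are functions of the hidden and observed variables on opposite sides of a complete block. The Markov property gives
$$
\mathbb E fh\le\mathbb Ef\,\mathbb Eh+\delta(m). \tag{4.3}
$$
We also use the divergence $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$. It is convex and is bounded by both $2$ and $2\,\mathrm{KL}(P\,\|\,P')$.

*Step 2: Distant blocks are conditionally independent to second order.*

Write $p(\cdot\mid\cdot)$ for conditional densities. For $i<j$ define
$$
L_{i,j}=\frac{p(W_i\mid W_{i+1}^j)}{p(W_i\mid W_{i+1})},\qquad L'_{i,j}=\frac{p(W_j\mid W_i^{j-1})}{p(W_j\mid W_{j-1})},
$$
and let $R_j=L_{0,j}/L_{0,j-1}=L'_{0,j}/L'_{1,j}$. For $z>0$ put
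$$
\langle z\rangle=\frac{|z-1|}{z+1}=\tanh\big(|\log z|/2\big).
$$
Then $\langle1/z\rangle=\langle z\rangle$ and $\langle zz'\rangle\le\langle z\rangle+\langle z'\rangle$. We claim that
$$
\mathbb E\langle R_j\rangle^4\lesssim\eta,\qquad12\le j\le31 . \tag{4.4}
$$

Set $x_{i,j}=\langle L_{i,j}\rangle$ and $y_{i,j}=\langle L'_{i,j}\rangle$. Let $\xi$ be the last hidden state of block $i+1$, and let $\xi'$ be the first hidden state of block $j-1$. Define
$$
\begin{aligned}
\Delta_i&=\Delta\big(\mathbb P(W_i\in\cdot\mid W_{i+1},\xi),\ \mathbb P(W_i\in\cdot\mid W_{i+1})\big),\\
\Delta'_j&=\Delta\big(\mathbb P(W_j\in\cdot\mid W_{j-1},\xi'),\ \mathbb P(W_j\in\cdot\mid W_{j-1})\big).
\end{aligned}
$$
These depend only on blocks $i+1$ and $j-1$, respectively, and each has mean at most $2\alpha$. Convexity and the Markov property give
$$
\mathbb E[x_{i,j}^2\mid W_{i+1}^j]\le\mathbb E[\Delta_i\mid W_{i+1}^j],\qquad\mathbb E[y_{i,j}^2\mid W_i^{j-1}]\le\mathbb E[\Delta_j'\mid W_i^{j-1}]. \tag{4.5}
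$$

Now let $j-i\ge4$ and $W=W_{i+1}^{j-1}$. Given $(W,\xi,\xi')$, the blocks $W_i$ and $W_j$ are independent. Let $L(w)$ and $L'(w')$ be their densities relative to $\mathbb P(W_i\in\cdot\mid W_{i+1})$ and $\mathbb P(W_j\in\cdot\mid W_{j-1})$. Let $\pi$ be the product of these two reference laws.

A bar denotes averaging over $(\xi,\xi')$ given $W$, with $w,w'$ fixed. Thus $\Lambda=\overline{LL'}$ is the $\pi$-density of $(W_i,W_j)$ given $W$. At the observed blocks,
$$
\bar L=L_{i,j-1},\qquad\bar L'=L'_{i+1,j},\qquad\Lambda=L_{i,j}\bar L'=L'_{i,j}\bar L .
$$
Define
$$
\varepsilon_{i,j}=\frac{|\Lambda-\bar L-\bar L'+1|}{\Lambda+\bar L+\bar L'+1}=\frac{\big|\overline{(L-1)(L'-1)}\big|}{\overline{(L+1)(L'+1)}}\le1 .
$$
Since $\Lambda$ is at most the denominator, the Cauchy–Schwarz inequality gives
$$
\mathbb E[\varepsilon_{i,j}^2\mid W]\le\int\overline{\Big(\frac{(L-1)^2}{L+1}\cdot\frac{(L'-1)^2}{L'+1}\Big)}\,d\pi=\mathbb E[\Delta_i\Delta'_j\mid W].
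$$
By (4.3), $\mathbb E\varepsilon_{i,j}^2\lesssim\eta$. Moreover,
$$
\langle\Lambda\rangle\le7\varepsilon_{i,j}+4x_{i,j-1}+4y_{i+1,j}.
$$
Indeed, this is trivial unless $\bar L,\bar L'\le3$, and in that case
$$
|\Lambda-1|\le\varepsilon_{i,j}(\Lambda+7)+|\bar L-1|+|\bar L'-1|.
$$
It follows that $x_{i,j}+y_{i,j}\lesssim x_{i,j-1}+y_{i+1,j}+\varepsilon_{i,j}$.

Let $Z_s=x_{s,s+3}+y_{s,s+3}$. This is a function of $W_s^{s+3}$, is bounded by $2$, and satisfies $\mathbb EZ_s^2\lesssim\alpha$. Let $\varepsilon$ be the maximum of the $\varepsilon_{i,j}$ with indices in $[0,31]$. Induction on $j-i$ gives
$$
x_{i,j}+y_{i,j}\lesssim\varepsilon+\sum_{s=i}^{j-3}Z_s,\qquad0\le i,\quad i+3\le j\le31 .
$$
Put $Z^-=Z_0+Z_1+Z_2$. The last bound implies
$$
x_{0,j}\lesssim Z^-+\varepsilon+\sum_{s=3}^{j-3}\min(x_{0,j},Z_s).
$$
For $3\le s\le j-3$, equations (4.5) and (4.3) give
$$
\mathbb E\min(x_{0,j},Z_s)^4\le\mathbb Ex_{0,j}^2Z_s^2\le\mathbb E\Delta_0Z_s^2\lesssim\eta .
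$$
Applying this to $j$ and $j-1$, we obtain $x_{0,j}+x_{0,j-1}\lesssim Z^-+\rho$ for some $\rho\ge0$ with $\mathbb E\rho^4\lesssim\eta$.

The same argument from the right gives $y_{0,j}+y_{1,j}\lesssim Z^++\rho'$, where $Z^+=Z_{j-5}+Z_{j-4}+Z_{j-3}$ and $\mathbb E\rho'^4\lesssim\eta$. The two expressions for $R_j$ now yield
$$
\langle R_j\rangle\lesssim\min(Z^-,Z^+)+\rho+\rho' .
$$
For $j\ge12$, a complete block separates $Z^-$ from $Z^+$. By (4.3),
$$
\mathbb E\min(Z^-,Z^+)^4\le\mathbb E(Z^-)^2(Z^+)^2\lesssim\eta .
$$
This proves (4.4).

*Step 3: The effect of one remote block on a forecast.*

Fix $16\le b\le31$, and let $Y$ be the first observation after block $b$. Let $\xi'$ be the first hidden state of block $b-1$, and put
$$
\phi=\mathbb P(Y\in\cdot\mid\xi',W_{b-1}^b)-\mathbb P(Y\in\cdot\mid W_{b-1}^b).
$$
Then $\|\phi\|\le1$, and $\|\phi\|_2^2\le\alpha/m$ by (4.1) and the monotonicity of $i_+$. Set $\phi_0=\mathbb E[\phi\mid W_0^b]$ and $\phi_1=\mathbb E[\phi\mid W_1^b]$. Their difference has the law of $q^{[(b+1)m]}-q^{[bm]}$.

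Let $\xi$ now be the last hidden state of block $11$, and define
$$
L(w)=\frac{p(W_0=w\mid W_1^{11},\xi)}{p(W_0=w\mid W_1^{11})}.
$$
A bar denotes averaging over the hidden states given $W_1^b$. At $w=W_0$ we have $\bar L=\prod_{j=12}^bR_j$, and Bayes' formula gives $\bar L\phi_0=\overline{L\phi}$. Therefore
$$
\phi_0-\phi_1=2\,\frac{\overline{(L-1)\phi}}{\bar L+1}-\frac{\bar L-1}{\bar L+1}\,(\phi_0+\phi_1). \tag{4.6}
$$

Let $\Delta_*$ be the $\Delta$-divergence between the two laws whose ratio is $L$. It depends on blocks $1,\dots,11$, and $\mathbb E\Delta_*\le2\alpha$ because $i_-$ is nonincreasing. As in Step 2, integration over $w$ and the Cauchy–Schwarz inequality give
$$
\mathbb E\Big\|\frac{\overline{(L-1)\phi}}{\bar L+1}\Big\|^2\le\mathbb E\big[\Delta_*\|\phi\|^2\big]\lesssim\alpha^2/m+\delta(m),
$$
where the last inequality is (4.3).

By Hölder's inequality and (4.4), the second term of (4.6) has $L^{4/3}$ norm at most
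$$
2\,\|\langle\bar L\rangle\|_4\,\|\phi\|_2\lesssim\big(\sqrt\alpha+\delta(m)^{1/4}\big)\min\big(1,\sqrt{\alpha/m}\big).
$$
Summing over $b$ proves (4.2). ∎

We now prove the theorem in three steps. The dyadic scheme is in the spirit of Peligrad and Utev [15], and the last step uses the block coupling method of [12, 14].

*Step 1: Compare a stationary forecast sequence with two independent halves.*

Let $\ell=\ell_j=2^j\tau$, and consider a forecast sequence of length $2\ell$ with $\nu=r$. Given $Y_1^\ell$, its second half is a forecast sequence started from $p_{\ell+1}$. Couple it, by Lemma 4.2, to one started from $r$. The latter is independent of the first half. Let $V_j$ be the distance between the two second halves, and put
$$
\beta_j=\|V_j\|_{4/3}/\sqrt{\ell_j},\qquad\gamma_j=\|V_j\|_2^2/\ell_j .
$$
We claim that
$$
\|V_j\|_\psi\lesssim\sqrt{K\ell_j},\qquad\sum_j\beta_j\lesssim\sqrt K,\qquad\sum_j\gamma_j\lesssim K. \tag{4.7}
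$$
The first bound is Lemma 4.2.

For the others, let $h=2j\tau$ and count time from the start of the second half. At each time $t>h$, compare each forecast with the stationary forecast that uses only the observations at times $h+1,\dots,t-1$ of the same copy. The two restarted forecasts agree on $\{T\le h\}$. Thus $V_j$ is at most $V^Y+h+\ell\,1_{\{T>h\}}$ plus the restart errors. The first three terms have $L^2$ norm $\lesssim(j+1)\sigma\tau$.

Each restart error has the law of $\|q^{[s']}-q^{[s]}\|$, where $s=t-h-1$ and $s\le s'\le2\ell$. Since $q^{[s]}$ is a martingale in $s$,
$$
\|q^{[s']}-q^{[s]}\|_p\le2\sum_{k:\ s/2<2^k\le2\ell}2^{-k/2}a_{k,p},\qquad s\ge1 .
$$
Summing over $t$ gives, for $p\in\{4/3,2\}$,
$$
\frac{\|V_j\|_p}{\sqrt{\ell_j}}\lesssim(j+1)2^{-j/2}\sigma\sqrt\tau+\sum_{k:\ 2^k\le2\ell_j}\sqrt{2^k/\ell_j}\;a_{k,p}.
$$
The coefficients of $a_{k,p}$ have bounded row and column sums. Lemma 4.3 therefore proves (4.7).

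*Step 2: Prove the inequality for small $\lambda$.*

For $\lambda>0$, let $u_\ell(\lambda)$ be the supremum of $\log\mathbb Ee^{\lambda(F-\mathbb EF)}$ over 1-Lipschitz functions of the stationary forecast sequence of length $\ell$. Negative $\lambda$ is covered by replacing $F$ with $-F$. Let $B=C_0K$, where $C_0\ge1$ is a large absolute constant. We prove by induction that
$$
u_{\ell_j}(\lambda)\le B\lambda^2\ell_j\quad\text{whenever}\quad B\lambda^2\ell_j\le1 . \tag{4.8}
$$
The implicit constants in this induction do not depend on $C_0$.

A 1-Lipschitz function of $m$ terms differs from a constant by at most $\sum_{t\le m}\{1+d(Y_t,y_*)\}$. Hence, for every $\nu$,
$$
\|F-\mathbb EF\|_\psi\lesssim\sigma m. \tag{4.9}
$$
In particular $u_\tau(\lambda)\lesssim K\lambda^2\tau$, which starts the induction.

Assume (4.8) up to index $j$. Put $\ell=\ell_j$ and suppose $2B\lambda^2\ell\le1$. For a function $F$ of $2\ell$ terms, write $F-\mathbb EF=F_1+F_2$, where $F_1$ is the centered value of $F$ on the two independent halves from Step 1. Then $\mathbb EF_2=0$ and $|F_2|\le V_j+\mathbb EV_j$.

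Integrating over one half at a time gives $\log\mathbb Ee^{sF_1}\le2u_\ell(|s|)$. The induction hypothesis then gives $\mathbb Ee^{|F_1|/\sqrt{B\ell}}\le2e^2$.

The derivative of $e^z-1-z-z^2/2$ is bounded in absolute value by $z^2e^{|z|}$. Therefore
$$
\begin{aligned}
\mathbb Ee^{\lambda(F_1+F_2)}-\mathbb Ee^{\lambda F_1}\le{}&\lambda^2\|F_1\|_4\|F_2\|_{4/3}+\lambda^2\|F_2\|_2^2\\
&+\lambda^3\,\mathbb E\big[|F_2|(|F_1|+|F_2|)^2e^{\lambda(|F_1|+|F_2|)}\big].
\end{aligned}
$$
By Hölder's inequality, with exponent $\sqrt2$ on $e^{\lambda|F_1|}$, the last expectation is $\lesssim\sqrt{K\ell}\,B\ell$. Since $\mathbb Ee^{\lambda F_1}\ge1$, we conclude that
$$
\frac{u_{\ell_{j+1}}(\lambda)}{\lambda^2\ell_{j+1}}\le\frac{u_{\ell_j}(\lambda)}{\lambda^2\ell_j}+C\Big(\sqrt B\,\beta_j+\gamma_j+\sqrt{KB}\,\lambda\sqrt{B\ell_j}\Big).
$$

The same inequality holds at every smaller index with the same $\lambda$. Sum these inequalities, using (4.7) and the geometric growth of $\ell_j$. The left side is then at most $C(K+\sqrt{KB})$, which is at most $B$ if $C_0$ is large. This proves (4.8), and we now fix $C_0$.

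It follows that, for every $\nu$ and every 1-Lipschitz function of $m$ terms,
$$
\log\mathbb E^\nu e^{\lambda(F-\mathbb E^\nu F)}\lesssim\lambda^2mK\quad\text{whenever}\quad8B\lambda^2m\le1 . \tag{4.10}
$$
For $m<\tau$, use (4.9). Otherwise, Lemma 4.2 and the Cauchy–Schwarz inequality bound the left side by $u_m(2\lambda)/2+C\lambda^2mK$. Since $u_m$ is nondecreasing in $m$, we may apply (4.8) with $m\le\ell_j\le2m$.

*Step 3: Remove the restriction on $\lambda$.*

Fix $n,\nu,\lambda>0$, and put $\ell=\lfloor1/(32B\lambda^2)\rfloor$. If $n\le\ell$, use (4.10).

If $\ell<\tau$, then $\lambda\gtrsim(K\tau)^{-1/2}\ge\sigma/K$. The pointwise bound preceding (4.9), together with the conditional independence of the observations, gives
$$
\log\mathbb Ee^{\lambda(F-\mathbb EF)}\lesssim n(\lambda\sigma+\lambda^2\sigma^2)\lesssim n\lambda^2K .
$$

It remains to treat $\tau\le\ell<n$. Divide time into $J=\lceil n/\ell\rceil\lesssim n\lambda^2K$ blocks of length $\ell$, the last possibly shorter. Reveal the first hidden state of each block, and let $\hat F=F((Y_t,\hat q_t)_{t\le n})$ in the notation of Lemma 4.1. With $s=2\log S\ge1$,
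$$
2\lambda|F-\hat F|\le2\lambda\sqrt{nH}\le2\lambda^2ns+H/(2s).
$$
Lemma 4.1 and Jensen's inequality give
$$
2\lambda\,\mathbb E|F-\hat F|\le\log\mathbb Ee^{2\lambda|F-\hat F|}\le2\lambda^2ns+J/4\lesssim n\lambda^2K. \tag{4.11}
$$

Consider the martingale of $\hat F$ obtained by revealing $X_1$, and then each block of $(Y_t,\hat q_t)$ together with the first state of the next block. With the earlier blocks fixed, let $f(z,a)$ be the mean of $\hat F$ when the current block is set to $z$ and the later blocks start from state $a$. This function is 1-Lipschitz in $z$.

To compare $f(z,a)$ with $f(z,a')$, use the coupling of Lemma 4.2. The first later block contributes $\lesssim\sqrt{\ell K}$ to the expected distance. The remaining blocks contribute at most $\mathbb E(V^Y+T)\lesssim\sigma\tau\le\sqrt{\ell K}$, because blocks that start after $T$ coincide. Thus
$$
|f(z,a)-f(z,a')|\lesssim\sqrt{\ell K}\lesssim1/\lambda .
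$$
The same bound holds for the martingale increment that reveals $X_1$.

Conditionally on the past, the current block is a forecast sequence started from a point mass. Apply (4.10) with $2\lambda$ to $f(\cdot,1)$. Every martingale increment then has conditional moment generating function at most $e^C$ at $2\lambda$. Hence
$$
\log\mathbb Ee^{2\lambda(\hat F-\mathbb E\hat F)}\lesssim J\lesssim n\lambda^2K .
$$
Combining this with (4.11) by the Cauchy–Schwarz inequality proves the theorem. ∎

### Proof of Theorem 3.2

Constants may now depend on the model. We use the submultiplicativity of exterior squares, as in Benoist, Fraas, Pautrat and Pellegrini [1]. Restricting to the span of the reachable filters makes a stability hypothesis unnecessary.

*Step 1: Reachable initial distributions are forgotten.*

Let $\mathcal R\subset\mathbb R^S$ be the smallest linear subspace that almost surely contains every $p_t$ when $\nu=r$. The set
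$$
\{v\in\mathcal R:vM(y)\in\mathcal R\text{ for }\mu\text{-almost every }y\}
$$
is a subspace that also contains every $p_t$ almost surely. It therefore equals $\mathcal R$, so $\mathcal RM(y)\subset\mathcal R$ for almost every $y$.

For a word $w\in\mathcal Y^n$, let $M(w)$ be the product of the matrices $M(w_t)$. Put $f_p(w)=pM(w)\mathbf1$ and $p^w=pM(w)/f_p(w)$, and define
$$
e_n(p)=\int f_p(w)\,\|p^w-r^w\|\,\mu^n(dw).
$$
In the two-sided stationary model, $\mathbb P(X_0\in\cdot\mid Y_{-n}^{-1})$ is a convergent martingale. Consequently $\mathbb Ee_n(p_t)\to0$ for every fixed $t$. Along a diagonal subsequence, $e_n(p_t)\to0$ almost surely for all $t$. By minimality, $\mathcal R$ has a basis of probability vectors $v_i$ with $e_n(v_i)\to0$ along that subsequence.

Give $u\wedge v=u^{\mathsf T}v-v^{\mathsf T}u$ the entrywise $\ell^1$ norm. For probability vectors, this norm lies between $2\|u-v\|$ and $4\|u-v\|$. Define
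$$
\Phi(n)=\int\big\|\wedge^2(M(w)|_{\mathcal R})\big\|_{\mathrm{op}}^{1/2}\,\mu^n(dw).
$$
Invariance of $\mathcal R$ gives $\Phi(n+m)\le\Phi(n)\Phi(m)$. Expanding in the basis and using the Cauchy–Schwarz inequality,
$$
\Phi(n)\lesssim\sum_{i<j}\int\big(f_{v_i}f_{v_j}\|v_i^w-v_j^w\|\big)^{1/2}d\mu^n\lesssim\sum_ie_n(v_i)^{1/2}.
$$
Thus $\Phi$ is bounded and is less than one at some $n$. It follows that $\Phi(n)\lesssim\rho^n$ for some $\rho<1$.

For every probability vector $p\in\mathcal R$, the bound $f_p\le f_r/\min_ar(a)$ now gives, uniformly in $p$,
$$
e_n(p)\lesssim\int\big(f_pf_r\|p^w-r^w\|\big)^{1/2}d\mu^n\lesssim\Phi(n)\lesssim\rho^n . \tag{4.12}
$$

*Step 2: Bound the martingale increments.*

Couple the models started from probability vectors $p,p'\in\mathcal R$ by Lemma 4.2. Their filters remain in $\mathcal R$. At time $t$, compare each with the filter restarted from $r$ at time $\lfloor t/2\rfloor+1$. By (4.12),
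$$
\mathbb E\|p_t-p'_t\|\lesssim\mathbb P(T>\lfloor t/2\rfloor)+\rho^{t/2}.
$$
The expected distance between the two extended sequences is therefore bounded, uniformly in $p,p'$ and their length.

Let $F$ be 1-Lipschitz, and fix $Y_1^{t-1}$. Then $\mathbb E[F\mid Y_1^t]=f(Y_t,p_{t+1})$, where $f$ is 1-Lipschitz in its first argument and has uniformly bounded oscillation in its second. By (H2), the $n$ martingale increments have uniformly bounded conditional $\psi$-norms. Multiplying the bounds on their conditional moment generating functions proves the theorem. ∎

### Proof of Theorem 3.3

The examples enlarge the unstable model in [4, Example 3.3]. Let $U_t$ be independent and uniform on $\{-1,1\}^k$, and put $X_t=(U_t,U_{t+1})$. Then $S=4^k$ and $\tau=2$. The observation is $Y_t=(A_t,N_t,E_t)$, where:

- $A_t$ is the coordinatewise product $U_tU_{t+1}$;
- $N_t$ is $U_t$ with each sign independently kept with probability $(1+\beta)/2$ and otherwise reversed;
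- $E_t$ equals $U_t$ with probability $\kappa$ and is blank otherwise.

All noise variables are independent. Once some $E_s$ is not blank, $Y_1^{t-1}$ determines $U_t$ for every $t>s$.

For $\kappa=1/n$, let $\Omega_1$ be the event that $E_s$ is not blank for some $s\le n/2$. Let $\Omega_0$ be the event that $E_1,\dots,E_n$ are all blank. These events are disjoint, and each has probability at least $1/4$.

*Part 1.* Take $\kappa=1/n$ and $\beta=c_1/\sqrt n$ with $c_1\le1$. Let
$$
F=\sum_{t\le n}\big\|\mathbb P(N_t\in\cdot\mid Y_1^{t-1})-\mathrm{Unif}\big\| .
$$
For $\beta\sqrt k\le1$, the standard binomial estimate gives $\|\mathrm{Bin}(k,(1+\beta)/2)-\mathrm{Bin}(k,1/2)\|\ge c_2\beta\sqrt k$. Hence $F\ge c_2n\beta\sqrt k/2$ on $\Omega_1$.

On $\Omega_0$, the coordinates of $U_t$ are conditionally independent given $Y_1^{t-1}$. Denote their means by $m_{t,i}$. Each coordinate has been seen through at most $n$ noisy copies, and each copy carries at most $\beta^2$ units of information. Pinsker's inequality gives $\mathbb E[m_{t,i}^2\mid\Omega_0]\le2n\beta^2$. It also bounds the $t$th term of $F$ by $\beta(\sum_im_{t,i}^2/2)^{1/2}$. Therefore
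$$
\mathbb E[F\mid\Omega_0]\le c_1n\beta\sqrt k .
$$
Choosing $c_1=c_2/4$ yields $\operatorname{Var}F\gtrsim n^2\beta^2k\gtrsim n\log S$.

*Part 2.* Take $k=1$, $\beta=0$, $\kappa=1/n$ and $F=\sum_{t\le n}\|p_t-r\|$. Then $F=0$ on $\Omega_0$ and $F\ge n/4$ on $\Omega_1$.

*Part 3.* Use the same $F$ with $k=1$ and $\beta=\kappa=0$. Let $\nu$ be uniform on $\{(1,1),(-1,-1),(1,-1)\}$. If $A_1=1$, then $p_t=r$ for all $t\ge2$. If $A_1=-1$, then $\|p_t-r\|=1/2$ for all $t\ge2$. The second case has probability $1/3$.

*Part 4.* Run the filter with $k=1$, $\beta=1/2$ and $\kappa=0$ on data in which $A_t=1$, $E_t$ is blank, and the $N_t$ are independent fair signs. The log odds assigned to $U_t=1$ equal $\log3$ times a simple random walk. By the arcsine law, $n^{-1}\sum_{t\le n}q_t(N_t=1)$ has a nondegenerate limit distribution. Since this average is bounded, the variance of the sum is of order $n^2$. ∎

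### Proof of Corollary 3.4

The filter $p_t$ is a $\gamma^{-1}$-Lipschitz function of $q_t$, and $\gamma\le1$. Apply Theorem 3.1. ∎

### Proof of Corollary 3.5

For the discrete metric on $\mathcal Y$, the sum $n\bar s$ is 1-Lipschitz. Apply Theorem 3.1 with $\sigma=2$, and then (2.1). ∎
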